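# On the Price of Not Choosing the Smoothing Factor in Minimum Error Entropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mapping that is optimal under the smoothed minimum error entropy (SMEE) criterion generally depends on the smoothing factor. We ask how close one fixed mapping can come to the optimum for many smoothing factors at once, and we determine the worst case. If the largest and smallest factors have ratio $e^T$, the unavoidable excess entropy is $T/4+O(1)$. If the input has entropy at most $L$, one mapping is within $L/e+O(\log L)$ of the optimum for all smoothing factors, and the constant $1/e$ cannot be improved. Both results are extreme cases of a variational formula that gives the worst case for every pair $(L,T)$ up to $o(L)$. The leading terms do not depend on the kernel. The upper bounds come from patching together near-optimal mappings over the input space. The lower bounds come from encoding a pricing game in the digits of the desired output.

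**Keywords:** entropy; minimum error entropy criterion; smoothing factor; minimax regret

**MSC Codes:** 62B10; 94A17

## 1. Introduction

Minimum error entropy (MEE) learning fits a mapping $g$ from an input $X\in\mathbb R^m$ to a desired output $Y\in\mathbb R$ by making the entropy of $E_g=Y-g(X)$ small [1]. With a fixed Parzen window, its large-sample objective is the smoothed error entropy of Chen and Principe [2]:

$$H_\lambda(g)=H(E_g+\lambda Z). \tag{1}$$

Here $\lambda>0$ is the smoothing factor, and $Z$ is independent of $(X,Y)$ with the kernel $\kappa$ as its probability density function (PDF). We allow all measurable mappings $g$. We assume that $\mathbf EY^2<\infty$ and that $\kappa$ is bounded with finite variance. Logarithms are natural.

In two situations identified in [2], one mapping minimizes (1) for every $\lambda$. The first is regression with independent noise. The second, which rests on a theorem of Chen and Geman [3], is that of symmetric unimodal conditional PDFs and kernels. In general the solution moves with $\lambda$. For the quadratic Renyi entropy, Hu, Fan, Wu and Zhou [4,5] showed that large windows recover the regression function, although that function need not minimize the unsmoothed entropy.

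These works examine whether the solutions coincide. To our knowledge, the cost of their disagreement has not been determined, or even shown to be unbounded. To measure it, define the *regret* of a mapping and the minimax regret over a set $\Lambda$ of smoothing factors:

$$R_\lambda(g)=H_\lambda(g)-\inf_f H_\lambda(f),\qquad \mathcal R(\Lambda)=\inf_g\sup_{\lambda\in\Lambda}R_\lambda(g). \tag{2}$$

For the uniform kernel, $H_\lambda(g)-H(\lambda Z)$ is the rate of an entropy-coded dithered quantizer applied to the error [6]. Thus (2) is also the rate lost by using one predictor for all quantizer step sizes. A related loss, that of successive refinement under squared error, never exceeds half a bit [7], so one might expect a universal bound here too. There is none.

Let $\mathcal R^*(L,T)$ be the supremum of $\mathcal R([\lambda_0e^{-T},\lambda_0])$ over all distributions with a discrete input of entropy $H(X)\le L$. By scaling, it does not depend on $\lambda_0$. We write $L=\infty$ when the input is unrestricted, and $T=\infty$ when $\Lambda=(0,\infty)$. We prove that

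$$\mathcal R^*(\infty,T)=\frac T4+O(1),\qquad \mathcal R^*(L,\infty)=\frac Le+o(L). \tag{3}$$

We also determine the transition between these two laws. Call a finite sequence $v_0\ge v_1\ge\dots\ge v_\ell>0$ a *chain*, with

$$\text{height }\ v_0,\qquad \text{length }\ \sum_{k=0}^{\ell-1}v_k,\qquad \text{value }\ v_\ell\sum_{k=1}^{\ell}\Big(1-\frac{v_k}{v_{k-1}}\Big). \tag{4}$$

Let $V(L,T)$ be the supremum of the total value of a finite family of chains with total height at most $L$ and total length at most $T$. Then, as $L\to\infty$,

$$\mathcal R^*(L,T)=V(L,T)+o(L)\qquad\text{uniformly in }T. \tag{5}$$

The constant $1/e$ is that of the minimax regret pricing problem of Bergemann and Schlag [8], and our lower bound borrows the equal-revenue distribution from that setting. Our contribution is to show that a version of this game governs SMEE learning. The game bounds the regret of every learning problem, and suitable scalar problems realize it against all measurable mappings.

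Section 2 collects basic properties. Section 3 proves (3) and (5), and Section 4 concludes.

## 2. Some Basic Properties

The first property is a standard comparison of smoothing with quantization.

**Property 1:** There is a constant $C_\kappa$ such that, for every real random variable $W$ and every $\lambda>0$,

$$H(\lfloor W/\lambda\rfloor)-C_\kappa\le H(W+\lambda Z)-\log\lambda\le H(\lfloor W/\lambda\rfloor)+C_\kappa. \tag{6}$$

*Proof:* By scaling, take $\lambda=1$. The integer $\lfloor W+Z\rfloor-\lfloor W\rfloor$ equals $\lfloor Z\rfloor$ or $\lfloor Z\rfloor+1$, so its entropy is at most $c=H(\lfloor Z\rfloor)+\log2<\infty$. Hence

$$H(W+Z)\le H(\lfloor W+Z\rfloor)\le H(\lfloor W\rfloor)+c.$$

In the other direction,

$$H(W+Z)-H(Z)=I(W;W+Z)\ge I(\lfloor W\rfloor;\lfloor W+Z\rfloor)\ge H(\lfloor W\rfloor)-c.\qquad\square$$

*Remark 1:* Changing the kernel therefore changes every regret by a bounded amount. We may prove upper bounds for the Gaussian kernel and lower bounds for the quantized entropy.

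For standard Gaussian $Z$, put

$$I_t(g)=I(X;E_g+\lambda_0e^{-t}Z),\qquad r(t)=\inf_g I_t(g).$$

As observed in [2], $H_\lambda(g)=I_t(g)+H(Y+\lambda Z\mid X)$ when $\lambda=\lambda_0e^{-t}$. The regret at $t$ is thus $I_t(g)-r(t)$.

**Property 2:** If $s\le t$, then $I_s(g)\le I_t(g)\le I_s(g)+t-s$. The same holds for $r$.

*Proof:* Increasing $\lambda$ amounts to adding independent Gaussian noise, so data processing gives the first inequality. For the same reason, $H_\lambda(g)$ is nondecreasing in $\lambda$, and

$$H(Y+\lambda Z\mid X)-\log\lambda=H(Z)+I(Y;Y+\lambda Z\mid X)$$

is nonincreasing. Together these give the second inequality. Take infima to obtain the statement for $r$. $\square$

The next property replaces a random choice among mappings by one deterministic mapping, at a cost independent of the number of smoothing factors.

**Property 3:** Let $g_1,\dots,g_K$ have finite $I_t$, let $(w_k)$ be a probability vector, and let $\mathcal T\subset\mathbb R$ be finite. There is a measurable selector $\sigma$ such that $g(x)=g_{\sigma(x)}(x)$ satisfies

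$$I_t(g)\le\sum_k w_kI_t(g_k)+\log K+2\qquad(t\in\mathcal T). \tag{7}$$

*Proof:* Let $P_{k,t}$ be the law of $E_{g_k}+\lambda_0e^{-t}Z$, and let $d_k(x,t)$ be the relative entropy of its conditional law given $X=x$ with respect to $P_{k,t}$. Then $\mathbf Ed_k(X,t)=I_t(g_k)$, and $d_k(x,t)$ is nondecreasing in $t$. Using $K^{-1}\sum_kP_{k,t}$ as a reference law gives, for every selector,

$$I_t(g)\le \mathbf E\,d_{\sigma(X)}(X,t)+\log K. \tag{8}$$

On the nonatomic part of the input distribution we use Lyapunov's theorem in the form of [9]: given finitely many integrable functions, there is a partition whose $k$th cell carries the fraction $w_k$ of every integral. Apply this to the functions $d_k(\cdot,t)$, $t\in\mathcal T$, and put $\sigma=k$ on the $k$th cell.

On the atoms $x$, of masses $p_x$, choose the $\sigma(x)$ independently with law $(w_k)$. The functions $F_x(t)=p_xd_{\sigma(x)}(x,t)$ are nonnegative and nondecreasing. Since $d_k(x,t)\le\log(1/p_x)$,

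$$\tau(t):=\sum_xF_x(t)^2\le\max_{0<p\le1}p\log^2p=4/e^2.$$

Moreover, $\sum_x(F_x(t)-F_x(s))^2\le\tau(t)-\tau(s)$ for $s\le t$. Symmetrization with independent standard Gaussians $\gamma_x$ gives

$$\mathbf E\max_{t\in\mathcal T}\sum_x\big(F_x(t)-\mathbf EF_x(t)\big)\le\sqrt{2\pi}\;\mathbf E\max_{t\in\mathcal T}\sum_x\gamma_xF_x(t). \tag{9}$$

The Sudakov–Fernique inequality [10] states that increasing the variances of all increments of a centered Gaussian vector cannot decrease its expected maximum. Conditionally on $\sigma$, compare the last sum with a Brownian motion at the times $\tau(t)$. This bounds (9) by $\sqrt{2\pi}\cdot\sqrt{2/\pi}\cdot(2/e)<2$. Some realization of $\sigma$ therefore makes all the centered sums at most $2$, and (8) gives (7). $\square$

The lower bound needs a form of the leftover hash lemma [11].

**Property 4:** Let $p$ be prime, let $M,B$ take values in the field $\mathbb F_p$, and let $\Gamma$ be finite-valued. If $J$ is uniform on $\mathbb F_p$ and independent of $(M,B,\Gamma)$, then

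$$H(JM+B,J,\Gamma)\ge H(M,J,\Gamma)-\log2. \tag{10}$$

*Proof:* By conditioning, we may omit $\Gamma$. Let $q$ and $q_j$ be the mass functions of $M$ and $jM+B$. For fixed $a,b\in\mathbb F_p$,

$$\mathbf E\,q_J(Ja+b)=\mathbf P\{J(M-a)=b-B\}\le q(a)+1/p.$$

Two applications of Jensen's inequality give

$$H(JM+B\mid J)\ge H(M)-\mathbf E\log\Big(1+\frac1{p\,q(M)}\Big)\ge H(M)-\log2.\qquad\square$$

*Remark 2:* The shift $B$ may depend on $M$ in any way. A learning machine that does not see $J$ can thus remove at most one bit of the entropy of $M$ from a digit $JM$.

**Property 5:** The function $V$ is nondecreasing in each argument, and $V(cL,cT)=cV(L,T)$ for $c>0$. It satisfies

$$V(L,T)\le\min(T/4,\,L/e),\qquad V(L,T)=T/4\ \text{ if }T\le L,\qquad \lim_{T\to\infty}V(L,T)=L/e.$$

*Proof:* The first two assertions are immediate. For any chain,

$$v_\ell(1-v_k/v_{k-1})\le v_k(1-v_k/v_{k-1})\le v_{k-1}/4.$$

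Its value is also at most $v_\ell\log(v_0/v_\ell)\le v_0/e$. This proves the upper bounds. The chain $(T,T/2)$ has value $T/4$. The chain $v_k=L(\ell/(\ell+1))^k$, $0\le k\le\ell$, has value $L(\ell/(\ell+1))^{\ell+1}$, which tends to $L/e$. $\square$

## 3. How the Range of Smoothing Factors Affects the Regret

We begin with a bound that requires nothing of the input distribution.

**Proposition 1:** For the Gaussian kernel, some mapping has regret at most $T/4+4$ throughout $[\lambda_0e^{-T},\lambda_0]$.

*Proof:* Put $\Delta=r(T)-r(0)\in[0,T]$ and $s^*=T-\Delta$. Let $\check r$ be the greatest convex minorant of $r$ on $[0,T]$. Write $s^*=w_1s_1+w_2s_2$ as a convex combination, where $s_1\le s_2$, $\check r(s_k)=r(s_k)$, and $\check r$ is affine on $[s_1,s_2]$. We claim that

$$\sum_kw_k(t-s_k)_+\le r(t)-r(0)\qquad(0\le t\le T). \tag{11}$$

For $t\le s_1$ the left side vanishes. For $t\ge s_2$ it equals $\Delta-(T-t)$, and (11) follows from Property 2. On $[s_1,s_2]$ it is affine, so it is at most $\check r(t)-r(0)\le r(t)-r(0)$.

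Choose $g_k$ with $I_{s_k}(g_k)\le r(s_k)+1/4$. Property 2, (11) and convexity give

$$\sum_kw_kI_t(g_k)-r(t)\le\check r(s^*)-r(0)+\frac14\le\frac{\Delta(T-\Delta)}T+\frac14\le\frac{T+1}4.$$

Apply Property 3 on the grid consisting of $T$ and the integers in $[0,T]$. By Property 2, the regret at any $t$ exceeds that at the next grid point by at most $1$. The total is at most $T/4+1/4+\log2+3<T/4+4$. $\square$

*Remark 3:* For the SMEE solution at the geometric midpoint of the range, Property 2 guarantees regret $T/2$. Patching two solutions halves this guarantee. We shall see that patching more cannot improve the worst case beyond a constant.

**Proposition 2:** Suppose that the kernel is Gaussian and $H(X)\le L$. Some mapping has regret at most

$$V(L,T)+\log(L+2)+4$$

throughout $[\lambda_0e^{-T},\lambda_0]$. Some mapping has regret at most $L/e+\log(L+2)+4$ for all $\lambda>0$.

*Proof:* Put $u_t(g)=H(X)-I_t(g)$ and $u(t)=H(X)-r(t)$. Both lie in $[0,L]$, and the regret is $u(t)-u_t(g)$.

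*(1) A finite grid.* Let $\mathcal T$ consist of $T$ and, for each integer $1\le i\le u(0)-u(T)$, one point of $[0,T]$ at which $u=u(T)+i$. Then $|\mathcal T|\le L+1$. Every $t\in[0,T]$ has a grid point $t'\ge t$ with $u(t)\le u(t')+1$. Since $u_t(g)\ge u_{t'}(g)$, passing from the grid to the interval costs at most $1$.

*(2) Average regret.* Let $\mu$ be a probability measure on $\mathcal T$, with distribution function $G$, and put $\rho=\sup_g\int u_t(g)\,d\mu(t)$. We show that

$$\int u\,d\mu-\rho\le V(L,T). \tag{12}$$

A mapping within $\varepsilon$ of optimal at $s$ has $u_t(g)\ge(u(s)-(t-s)_+)_+-\varepsilon$ by Property 2. Therefore

$$\rho\ge\int\big(u(s)-(t-s)_+\big)_+\,d\mu(t)=\int_s^{s+u(s)}G(y)\,dy. \tag{13}$$

If $\rho=0$, then $u$ vanishes on the support of $\mu$ and (12) holds. Otherwise define $b(s)$ by $\int_s^{s+b(s)}G(y)\,dy=\rho$. The function $b$ is continuous and piecewise linear, with

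$$u\le b,\qquad b(T)=\rho\le L,\qquad -b'(s)=1-\frac{G(s)}{G(s+b(s))}\ge0\quad\text{a.e.}$$

Let $s_0\le T$ be the least $s\ge\min\operatorname{supp}\mu$ with $b(s)\le L$. On the support of $\mu$ we have $u(t)\le b(\max(t,s_0))$, because $t<s_0$ forces $b(s_0)=L$. Fubini's theorem gives

$$\int u\,d\mu-\rho\le\int_{s_0}^TG(s)\Big(1-\frac{G(s)}{G(s+b(s))}\Big)ds=\int_0^{z_T}\Big(1-\frac{q(z+\rho)}{q(z)}\Big)dz. \tag{14}$$

Here we substituted $z=\int_{s_0}^sG(y)\,dy$ and $q(z)=1/G(s)$, and $z_T$ corresponds to $s=T$. The function $q$ is a nonincreasing step function, equal to $1$ on $[z_T,\infty)$. Since $ds=q\,dz$,

$$\int_0^\rho q\,dz=b(s_0)\le L,\qquad\int_0^{z_T}q\,dz=T-s_0\le T. \tag{15}$$

For $z\in[0,\rho)$, let $\ell(z)$ be the least integer $\ell\ge0$ with $z+\ell\rho\ge z_T$. Split $[0,\rho)$ into finitely many intervals on which $\ell(z)$ and all the $q(z+k\rho)$ are constant. To an interval of width $\delta>0$, associate the chain

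$$v_k=\delta\,q(z+k\rho),\qquad 0\le k\le\ell(z),$$

whose last entry is $\delta$. The total height and length of these chains are the two integrals in (15). Their total value is the right side of (14). This proves (12).

*(3) Patching.* The convex hull of the regret vectors in $\mathbb R^{\mathcal T}$ contains a vector with all coordinates below $V(L,T)+1$. Otherwise a separating hyperplane would give a measure $\mu$ violating (12). By Carathéodory's theorem, this vector is a mixture of at most $L+2$ regret vectors. Property 3 and step (1) prove the first assertion.

*(4) All smoothing factors.* By Property 5, there are mappings $g_n$ with regret at most $L/e+\log(L+2)+4$ on $[1/n,n]$. Pass to a subsequence along which $g_n(x)-g_n(x')$ converges in $[-\infty,\infty]$ for all atoms $x,x'$. Finiteness of this limit is an equivalence relation. Choose a representative $\bar x$ of each class, and put $g(x)=\lim_n(g_n(x)-g_n(\bar x))$ for $x$ in that class.

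Fix $\lambda$. Let $f_x$ be the PDF of $Y+\lambda Z$ given $X=x$, and let $\xi_x\sim f_x$. For any mapping $h$,

$$H(X\mid E_h+\lambda Z)=\sum_xp_x\,\mathbf E\log Q_x(h),\qquad Q_x(h)=\frac{\sum_{x'}p_{x'}f_{x'}(\xi_x-h(x)+h(x'))}{p_xf_x(\xi_x)}.$$

The $f_x$ are positive, continuous and uniformly bounded, and each vanishes at infinity. Thus $Q_x(g_n)$ converges pointwise to the part of $Q_x(g)$ contributed by the class of $x$.

Also $Q_x(g_n)\ge1$ and $\mathbf EQ_x(g_n)=1/p_x$. The variables $\log Q_x(g_n)$ are therefore uniformly integrable, with means at most $\log(1/p_x)$. Since $H(X)<\infty$, dominated convergence gives

$$\lim_nH(X\mid E_{g_n}+\lambda Z)\le H(X\mid E_g+\lambda Z).$$

Hence $R_\lambda(g)\le\lim_nR_\lambda(g_n)$. $\square$

We now turn a family of chains back into a learning problem.

**Proposition 3:** Fix a family of chains with integer entries, total height $n$, total length $d$ and total value $\nu$. For every prime $p$ there are an input $X$ uniform on $p^n$ points, an output $Y\in[0,1)$ with smooth conditional PDFs, and an interval $\Lambda$ with endpoint ratio at most $p^d$, such that

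$$\mathcal R(\Lambda)\ge\nu\log p-C. \tag{16}$$

Here and in the proof, $C$ denotes constants depending only on the family and the kernel.

*Proof:* Write the chains as $(v_0^c,\dots,v_{\ell_c}^c)$, $c=1,2,\dots$, and put $\rho_c=v_{\ell_c}^c$. Number them so that $\beta_c=\rho_c/v_0^c$ is nondecreasing.

*(1) Construction.* Let $X=(X_{c,j})$, $1\le j\le v_0^c$, be uniform on $\mathbb F_p^n$, identified with any $p^n$ points of $\mathbb R^m$. A *slot* is a triple $\alpha=(c,k,j)$ with $0\le k\le\ell_c$ and $1\le j\le v_0^c$. Let $n'$ be the number of slots, and put $N=n+n'$.

For each $(c,k)$, draw a uniformly random subset $S_{c,k}\subset\{1,\dots,v_0^c\}$ of size $v_k^c$. Denote this collection by $S$. The *lifetime* of $(c,k,j)$ is $\rho_c/v_k^c$ if $j\in S_{c,k}$, and $0$ otherwise. Draw also uniform elements $A_\alpha$, one per slot, and $J_1,\dots,J_N$ of $\mathbb F_p$. All draws are independent of each other and of $X$.

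Define messages $M_1,\dots,M_N\in\mathbb F_p$. The first $n$ are the sums $X_{c,j}+\sum_kA_{c,k,j}$. The others are the $A_\alpha$ in order of nondecreasing lifetime, with a fixed rule for ties. Let the first $n'+2N$ base-$p$ digits of $Y$ be

$$(A_\alpha)_\alpha,\qquad J_1,\dots,J_N,\qquad J_1M_1,\dots,J_NM_N, \tag{17}$$

with products taken in $\mathbb F_p$. Complete $Y$ by adding an independent variable with a smooth PDF supported in $(0,p^{-n'-2N})$.

For $\omega\in(0,1]$, let $\mathcal A_\omega$ be the set of slots with lifetime at least $\omega$. Its size

$$|\mathcal A_\omega|=\sum_{c,k}v_k^c\,\mathbf 1\{\omega v_k^c\le\rho_c\}$$

is nonrandom. It varies with $\omega$ by at most $d$, since the terms $k=\ell_c$ are always present. Put

$$N_\omega=N-|\mathcal A_\omega|,\qquad D_\omega=n'+N+N_\omega,\qquad\lambda_\omega=p^{-D_\omega}.$$

Let $\Lambda$ be the smallest interval containing all the $\lambda_\omega$. The first $N_\omega$ messages are the $n$ sums and the $A_\alpha$ with $\alpha\notin\mathcal A_\omega$.

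*(2) The error entropy of an arbitrary mapping.* Given $g$, let $a_\alpha$, $b_i$ and $b_i'$ be the digits of the fractional part of $g(X)$ in the three blocks of positions (17). They are functions of $X$. Working in $\mathbb F_p$, put

$$A'=A-a,\qquad J'=J-b,\qquad\Theta_\omega=\big(A',J',(J_iM_i-b_i')_{i\le N_\omega}\big).$$

By long subtraction, the digits of $\lfloor E_g/\lambda_\omega\rfloor\bmod p^{D_\omega}$ are the entries of $\Theta_\omega$, each reduced modulo $p$ by a borrow of $0$ or $1$. Hence

$$H(\lfloor E_g/\lambda_\omega\rfloor)\ge H(\Theta_\omega)-C. \tag{18}$$

If $g$ takes values in $[0,1)$, one further bit gives the sign of the error, so also $H(\lfloor E_g/\lambda_\omega\rfloor)\le H(\Theta_\omega)+C$.

The vector $J'$ is uniform and independent of $(X,S,A)$, and

$$J_iM_i-b_i'=J_i'M_i+(b_iM_i-b_i').$$

Apply Property 4 to $(\Theta_\omega,S)$ to replace these entries by the $M_i$, one at a time. At each replacement, $J_i'$ is independent of the tuple formed by $M_i$, the shift, and all other entries. As $H(S)\le C$, we obtain

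$$H(\Theta_\omega)\ge H(A',J',S,M_1,\dots,M_{N_\omega})-C. \tag{19}$$

If $b=b'=0$, then $\Theta_\omega$ is a function of the tuple on the right.

Given $(A',S)$, knowing these messages is equivalent to knowing

$$W=\Big(X_{c,j}+\sum_ka_{c,k,j}\Big)_{c,j}\qquad\text{and}\qquad(a_\alpha)_{\alpha\notin\mathcal A_\omega}.$$

Both are functions of $(X,S)$, whereas $(A',J')$ is uniform and independent of $(X,S)$. The entropy on the right of (19) is therefore $2N\log p+H(S)-U_\omega(a)$, where

$$U_\omega(a)=H\big(X\mid W,(a_\alpha)_{\alpha\notin\mathcal A_\omega},S\big).$$

Compare $g$ with a mapping in $[0,1)$ whose first digit block is any function $a^*(X)$ and whose other digits vanish. Inequalities (18) and (19), their converses for this mapping, and Property 1 give

$$R_{\lambda_\omega}(g)\ge U_\omega(a^*)-U_\omega(a)-C. \tag{20}$$

*(3) A mapping adapted to $\omega$.* Let $k_c(\omega)$ be the least $k$ with $\omega v_k^c\le\rho_c$. Define $a^\omega_{c,k,j}=-X_{c,j}$ if $k=k_c(\omega)$, and $0$ otherwise. Then $W=0$, and exactly the coordinates $X_{c,j}$ with $j\in S_{c,k_c(\omega)}$ remain undisclosed. Thus $U_\omega(a^\omega)=\sum_cv^c_{k_c(\omega)}\log p$, and

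$$\int_0^1U_\omega(a^\omega)\,d\omega=\sum_c\Big[\rho_c+\sum_{k=1}^{\ell_c}v_k^c\Big(\frac{\rho_c}{v_k^c}-\frac{\rho_c}{v_{k-1}^c}\Big)\Big]\log p=\Big(\nu+\sum_c\rho_c\Big)\log p. \tag{21}$$

*(4) A fixed mapping.* Order the slots lexicographically, and put $h_\alpha=H(a_\alpha\mid W,(a_{\alpha'})_{\alpha'<\alpha})$. The variables $X$ and $(W,a)$ determine each other. For any fixed set $\mathcal A$ of slots, the chain rule and removal of conditioning give

$$H\big(X\mid W,(a_\alpha)_{\alpha\notin\mathcal A}\big)=H\big((a_\alpha)_{\alpha\in\mathcal A}\mid W,(a_\alpha)_{\alpha\notin\mathcal A}\big)\le\sum_{\alpha\in\mathcal A}h_\alpha.$$

For uniform $\omega$, the slot $(c,k,j)$ belongs to $\mathcal A_\omega$ with probability $(v_k^c/v_0^c)(\rho_c/v_k^c)=\beta_c$. Let $\eta_c$ be the sum of $h_\alpha$ over the slots of chain $c$. Since $S$ is independent of $X$,

$$\int_0^1U_\omega(a)\,d\omega\le\sum_c\beta_c\eta_c.$$

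The vector $W$ and the digits $a_\alpha$ of the chains before $c$ determine the input coordinates of those chains. Consequently

$$\sum_{c'\ge c}\eta_{c'}=H\big(X\mid W,(a_{c',k,j})_{c'<c}\big)\le\sum_{c'\ge c}v_0^{c'}\log p.$$

Multiply this by $\beta_c-\beta_{c-1}\ge0$, with $\beta_0=0$, and sum over $c$. We get

$$\int_0^1U_\omega(a)\,d\omega\le\sum_c\beta_cv_0^c\log p=\sum_c\rho_c\log p. \tag{22}$$

By (20)–(22), every mapping has $\int_0^1R_{\lambda_\omega}(g)\,d\omega\ge\nu\log p-C$, which proves (16). $\square$

*Remark 4:* In pricing terms, placing the input in the slots of index $k$ sets the price $v_k$. That many symbols of $X$ stay hidden from the error with probability $\rho/v_k$, so all prices earn the same expected revenue. Step (4) shows that no way of splitting or coding the input across slots earns more.

Combining the bounds gives the main result.

**Proposition 4:** For every bounded kernel of finite variance:

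(a) $\mathcal R^*(L,T)=T/4+O(1)$ whenever $T<\infty$ and $T\le L\le\infty$, with a constant depending only on the kernel;

(b) $\sup_{0<T<\infty}|\mathcal R^*(L,T)-V(L,T)|=o(L)$ as $L\to\infty$;

(c) $\mathcal R^*(L,\infty)=L/e+o(L)$ as $L\to\infty$.

*Proof:* The upper bounds follow from Propositions 1 and 2 and Remark 1.

For (a), we may assume $T\ge2\log2$. By Bertrand's postulate there is a prime $p\in[e^{T/2}/2,e^{T/2}]$. Apply Proposition 3 to the chain $(2,1)$, for which $n=d=2$ and $\nu=1/2$.

For (b), let $\Phi(\theta)=V(1,\theta)$. Property 5 gives $c\Phi(\theta)\le\Phi(c\theta)\le\Phi(\theta)$ for $0<c\le1$. Thus $\Phi$ is continuous and nondecreasing, with limits $0$ and $1/e$.

Fix a small $\varepsilon>0$. For each integer $i$ with $0<i\varepsilon<1/e$, choose $\theta_i$ with $\Phi(\theta_i)=i\varepsilon$. By rounding entries down, choose a rational family of chains of total height at most $1$, length at most $\theta_i$ and value at least $(i-1)\varepsilon$. Let $D$ be a common denominator for these finitely many families.

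For large $L$, take a prime with $L/D-\log2\le\log p\le L/D$. If $\Phi(T/L)>\varepsilon$, choose $i$ with $i\varepsilon<\Phi(T/L)\le(i+1)\varepsilon$. Then $\theta_i<T/L$. Proposition 3, applied to $D$ times the $i$th family, gives

$$\mathcal R^*(L,T)\ge V(L,T)-2\varepsilon L-C_\varepsilon,$$

where $C_\varepsilon$ is independent of $L$ and $T$. This inequality is trivial if $\Phi(T/L)\le\varepsilon$, so (b) follows. Since $\mathcal R^*(L,\infty)\ge\mathcal R^*(L,T)$, letting $T\to\infty$ gives (c). $\square$

The conditional PDFs in Proposition 3 have many modes. A rearrangement argument in the spirit of [3] shows that asymmetry alone cannot produce a large regret.

**Proposition 5:** If every conditional PDF of $Y$ is unimodal, with a measurable mode $g_0(x)$, then $R_\lambda(g_0)\le2\log2+2C_\kappa$ for all $\lambda>0$.

*Proof:* Put $K=\lfloor E_{g_0}/\lambda\rfloor$. Given $X$, its probabilities are nonincreasing along each of the lists $0,1,2,\dots$ and $-1,-2,\dots$. Let $K'$ be the position of $K$ in its own list. Let $K''\ge K'$ be its position after the lists are merged in order of nonincreasing conditional probability. The mass function $q$ of $K''$ is nonincreasing, so

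$$H(K)\le\log2-\mathbf E\log q(K')\le\log2+H(K'').$$

For any $g$, the integer $\lfloor E_g/\lambda\rfloor$ equals $K+k(X)$ or $K+k(X)+1$, where $k=\lfloor(g_0-g)/\lambda\rfloor$. Any $i$ values of $K+k(X)$ have total probability at most $\mathbf P(K''\le i)$. Schur concavity of entropy therefore gives $H(\lfloor E_g/\lambda\rfloor)\ge H(K'')-\log2$. Apply Property 1. $\square$

## 4. Conclusions

A single mapping cannot in general be nearly optimal under the SMEE criterion for all smoothing factors. To leading order, its worst-case excess entropy is one quarter of the logarithmic range of the factors when the input is unrestricted. It is a fraction $1/e$ of the input entropy when the range is unrestricted. The function $V$ describes all intermediate cases. For unimodal conditional PDFs, the conditional mode has bounded regret.

These results concern the population criterion and a universal learning machine. The exact order of the remainder in (5), and the corresponding questions for finite samples or restricted hypothesis spaces, remain open.
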